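# A Sharp Width Threshold for Memory Efficient Online Meta Learning of Linear Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online meta learning in which the meta model is a linear representation and each task fits its own head. Tasks are adversarially chosen smooth, strongly convex losses with condition number $\kappa$ and bounded initial suboptimality. The learner uses $m$ features of a $d$-dimensional input and competes with the best $k$ features in hindsight. This nonconvex problem has a sharp threshold at $m=\kappa k$.

If $m\ge(1+\delta)\kappa k$ with $\delta\in(0,1]$, an algorithm that deletes every task and keeps one $d\times d$ matrix has expected regret $O(\kappa k\log(ed/k)/\delta)$, independent of the number of tasks $T$. Shrinking the state to $d\times r$ numbers, with $r\ge2\kappa k$, adds only a $2\kappa k/r$ fraction of the competitor's excess loss.

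If $m<\kappa k$, the worst-case regret is $\Omega(T/\log T)$, for fixed $\kappa,k,m$ and $d$ at least a large multiple of $\log T$. This holds for every learner with $\mathrm{poly}(T)$ bits of memory. It also holds for every learner that makes $\mathrm{poly}(T)$ gradient queries, even with perfect recall. The same threshold determines the rank that first-order methods need in offline rank-constrained minimization of such losses.

## 1. Introduction

In online meta learning (Finn et al., 2019), tasks arrive one at a time. The learner commits to a meta model, adapts it to the new task, and is compared with the best meta model in hindsight. The follow-the-meta-leader method (FTML) keeps all earlier tasks, so its memory grows with time. Acar, Zhu and Saligrama (2021) asked whether a state of fixed size can take the place of this recall, and proposed the MOML algorithm.

On adversarial sequences, their guarantee against the best meta model requires convex meta losses. For nonconvex losses they bound local regret, which measures gradient norms, and they use a buffer of past tasks to do so. Yet much of the benefit of meta learning comes from learning features (Raghu et al., 2020), and this is nonconvex even when the features are linear and every task is convex. We ask when a fixed-size state can compete with the *globally* best representation. We answer this for linear representations and smooth, strongly convex tasks.

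**Nonconvexity and Recall.** Exponential weights over all representations has low regret (Alquier et al., 2017). However, it evaluates the whole history of losses on an exponentially large set. We show that at small width, neither the memory cost nor the search cost can be made polynomial.

**Wide Online Meta Learning (WOML).** Both costs disappear once the learner's representation is wider than the competitor's by a factor greater than the condition number. Our algorithm takes a few gradient steps on the current task, adds one outer product to its state, and discards the task.

**Contributions.** For tasks with condition number $\kappa$ and bounded initial suboptimality, we prove the following.

- For $m>\kappa k$, WOML with a $d\times d$ state has expected regret bounded independently of $T$. A state of $O(dm)$ numbers suffices when the task minimizers share a $k$-dimensional representation (Theorem 1).
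- For $m<\kappa k$ and large enough $d$, polynomial memory forces nearly linear regret. So does a polynomial number of gradient queries. The fraction of the competitor's improvement that such learners can guarantee is exactly $m/(\kappa k)$ (Corollary 1 and Theorem 2).
- For $m>\kappa k$ and tasks fixed in advance, the method extends to few-shot feedback (Theorem 3). It can also be built from any online PCA algorithm (Theorem 4).
- Offline, rank $\lceil\kappa k\rceil$ suffices to approach the best rank-$k$ solution. Any smaller rank needs exponentially many queries in the worst case (Corollary 2).

The results are theoretical, and we report no experiments.

### 1.1. Related Work

**Meta learning.** Statistical guarantees for shared linear representations usually assume that a common representation exists and that the tasks are diverse (Du et al., 2021; Tripuraneni et al., 2021). Balcan et al. (2015) treat sequential tasks that lie near a common subspace. Duong et al. (2026) reduce a bandit version with a common subspace to online PCA. We need no common subspace. Bullins et al. (2019) and Denevi et al. (2019) learn a regularizer online through a convex relaxation of the kind introduced by Argyriou et al. (2008). Their meta model is a matrix with no width limit.

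**Online learning.** The case $\kappa=1$, $m=k$ is online PCA (Warmuth & Kuzmin, 2008). Its minimax regret is $\Theta(\sqrt{kT})$ for $k\le\min\{T,d/2\}$ (Nie et al., 2013). Nearly optimal regret with linear memory was recently obtained for oblivious sequences (arXiv:2612.21107). Giving the learner more capacity than the competitor goes back to Sleator and Tarjan (1985). We borrow the shrinking step of Frequent Directions and its error analysis (Ghashami et al., 2016). We also borrow the idea of chaining online learners (Streeter & Golovin, 2008; Beygelzimer et al., 2015).

**Rank-constrained optimization.** The closest results are offline. To come within $\varepsilon$ of the best rank-$k$ value, the following ranks are known to suffice:

- $O(\kappa^2k)$ for hard thresholding (Jain et al., 2014);
- $O(\kappa k\log(1/\varepsilon))$ for greedy selection (Axiotis & Sviridenko, 2021);
- $O(k(\kappa+\log(1/\varepsilon)))$ for adaptive regularization, which also gives sparsity $O(\kappa k)$ for vectors (Axiotis & Sviridenko, 2022).

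At rank $m$, greedy selection secures a fraction $1-e^{-m/(\kappa k)}$ of the optimal improvement (Khanna et al., 2017). Several of these results need only a restricted condition number, whereas ours uses the global one. In that setting we obtain rank $\lceil\kappa k\rceil$ and the fraction $\min\{1,m/(\kappa k)\}$, and both are optimal.

The relaxation we use is the perspective relaxation (Pilanci et al., 2015; Bertsimas et al., 2022). Unbiased random sparsification of smooth losses appears in Shalev-Shwartz et al. (2010). Our new ingredients are a rounding rule that loses nothing at width $\kappa k$, a potential that turns spare width into bounded regret, and a matching family of hard tasks.

**Online meta learning.** Finn et al. (2019) prove logarithmic regret under a step-size condition that makes the meta loss strongly convex. Acar et al. (2021) prove $O(\sqrt T)$ regret for convex meta losses with a fixed-size state. In the adversarial nonconvex case they use the local regret of Hazan et al. (2017). We compete with the global optimum of a nonconvex meta loss.

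## 2. Method

A model is a matrix $W\in\mathbb R^{d\times n}$ that maps $d$ inputs to $n$ outputs. Norms and inner products are Frobenius unless stated otherwise, and logarithms are natural. All results use the following assumption.

**Assumption 1.** Each task loss $f_t:\mathbb R^{d\times n}\to\mathbb R$ is $1$-strongly convex and $\kappa$-smooth, and $f_t(0)-\min f_t\le1$.

Rescaling covers $\mu$-strongly convex, $\beta$-smooth losses with initial gap $\Delta$. Then $\kappa=\beta/\mu$ and the regret is multiplied by $\Delta$. Examples include ridge-regularized least squares and softmax regression on bounded data, where each task may have its own input distribution.

**Adaptation function.** A representation is a subspace $S\subseteq\mathbb R^d$, and its width is $\dim S$. Adapting to a task means fitting a head on these features. The meta loss is therefore

$$\ell_t(S)=\min\{f_t(W):\text{the columns of }W\text{ lie in }S\}.$$

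Fix integers $1\le k\le m<d$. In round $t$ the learner chooses $S_t$ of width at most $m$, and then $f_t$ is revealed. The regret is

$$R_T=\sum_{t=1}^T\ell_t(S_t)-\min_{\dim S=k}\sum_{t=1}^T\ell_t(S).\tag{1}$$

Let $S^*$ attain the minimum, and let $P^*$ be its orthogonal projector. The competitor's excess loss is

$$L^*=\sum_t\big(\ell_t(S^*)-\min f_t\big)\le T.$$

**WOML Intuition.** Write $f=h+\frac12\|\cdot\|^2$, so that $h$ is convex and $(\kappa-1)$-smooth. Replace the projector onto $S$ by a soft representation $0\preceq Q\preceq I$, and consider

$$\min_W\; h(W)+\tfrac12\langle W,Q^+W\rangle.\tag{2}$$

Here $Q^+$ is the pseudoinverse, and the columns of $W$ lie in the range of $Q$. The value (2) is convex in $Q$. It equals $\ell(S)$ when $Q$ projects onto $S$. The difficulty is to return from $Q$ to a narrow subspace without increasing the loss.

**A Toy Example.** Suppose the gradients at the origin are isotropic. Suppose also that every task has curvature $1$ on a hidden $k$-dimensional subspace and curvature $\kappa$ in most other directions. A hidden direction then lowers the loss $\kappa$ times as much as an ordinary one. A learner that cannot find the hidden subspace needs $\kappa k$ directions to keep up. We will see that this is the worst case.

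**The Rounding Step.** Let $Q$ have eigenpairs $(\lambda_i,u_i)$, and let $\rho\ge1$ satisfy $\rho\operatorname{tr}Q\le m$. Multiply the odds of each eigenvalue by $\rho$:

$$q_i=\frac{\rho\lambda_i}{1+(\rho-1)\lambda_i}\in[0,1],\qquad\sum_iq_i\le m.$$

Place consecutive half-open intervals of lengths $q_i$ in $[0,m)$, and draw $U$ uniformly from $[0,1)$. Keep index $i$ if its interval contains one of $U,U+1,\dots,U+m-1$. This is systematic sampling (Madow, 1949). It keeps at most $m$ indices, and it keeps $i$ with probability $q_i$. Define $\mathrm{Round}(Q,\rho)$ as the span of the kept $u_i$.

**WOML Algorithm.** Put $a=k/d$ and

$$\varphi(x)=\begin{cases}\frac12e^{(1+a)x},&x\le0,\\[2pt]1-\dfrac{e^{-ax}}{2(1+x)},&x\ge0,\end{cases}\qquad\chi=(1-\varphi)(\varphi+a).$$

The function $\varphi$ is continuously differentiable and increases strictly from $0$ to $1$. Scalar functions act on symmetric matrices through their eigenvalues.

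> **Algorithm 1: Wide Online Meta Learning (WOML)**
>
> **Input:** $T,k,m,\kappa$, slack $\delta\in(0,1]$, state rank $r\le d$.
> Set $\eta=\delta/48$, $K=\lceil\kappa\log(\kappa T)\rceil$ and $X_1=0$.
>
> For $t=1,\dots,T$:
>
> 1. Find $\nu$ with $\operatorname{tr}\varphi(X_t-\nu I)=k$. Set $Q_t=(\varphi+\frac\delta2\chi)(X_t-\nu I)$.
> 2. Output $S_t=\mathrm{Round}(Q_t,\kappa)$. The task $f_t$ is revealed.
> 3. Starting from $W=0$, repeat $K$ times: $W\leftarrow(1-\frac1\kappa)W+\frac1\kappa Q_t\big(W-\nabla f_t(W)\big)$. Call the result $W_t$.
> 4. Set $V_t=W_t-\nabla f_t(W_t)$ and $Y_t=V_tV_t^\top/(2\kappa)$.
> 5. Let $\sigma_t$ be the $(r+1)$-th largest eigenvalue of $X_t+\eta Y_t$, or $0$ if $r=d$. Store $X_{t+1}=(X_t+\eta Y_t-\sigma_tI)_+$ and delete the task.

MOML averages gradient-corrected points of the form $W-\alpha^{-1}\nabla f(W)$ in its state. WOML accumulates outer products of such points.

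**Memory footprint.** We store $X_{t+1}$ as $MM^\top$ with $M\in\mathbb R^{d\times r}$. The entries of $M$ are rounded so that $X_{t+1}$ changes by at most $1/T$ in trace norm. The proofs account for this rounding. They also give $\operatorname{tr}Y_t\le1$, so $\operatorname{tr}X_t\le T+1$ and $O(dr\log(dT))$ bits are carried between tasks. Arithmetic within a round is exact.

### 2.1. Analysis of WOML

We first show that rounding with $\rho=\kappa$ loses nothing against (2).

**Proposition 1.** *Let the columns of $W$ lie in the range of $Q$, and set $\widehat W=\sum_{i\text{ kept}}q_i^{-1}u_iu_i^\top W$. Then the columns of $\widehat W$ lie in $\mathrm{Round}(Q,\rho)$, and*

$$\mathbb Ef(\widehat W)\le f(W)+\frac{\kappa}{2\rho}\Big(\langle W,Q^+W\rangle-\|W\|^2\Big).$$

*For $\rho=\kappa$, the right side is $h(W)+\frac12\langle W,Q^+W\rangle$.*

*Proof.* Since $\mathbb E\widehat W=W$, smoothness gives $\mathbb Ef(\widehat W)\le f(W)+\frac\kappa2\mathbb E\|\widehat W-W\|^2$. The $u_i$ are orthonormal, so only the marginal probabilities matter:

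$$\mathbb E\|\widehat W-W\|^2=\sum_{\lambda_i>0}\Big(\frac1{q_i}-1\Big)\|u_i^\top W\|^2=\frac1\rho\sum_{\lambda_i>0}\Big(\frac1{\lambda_i}-1\Big)\|u_i^\top W\|^2.\qquad\square$$

The remaining proofs are in the Appendix. Whenever $m>\kappa k$, we set

$$\delta=\min\{1,\;m/(\kappa k)-1\}.$$

**Theorem 1.** *Let $m>\kappa k$. The task $f_t$ may depend on the whole past, but not on the random number used in round $t$. With $r=d$, Algorithm 1 satisfies*

$$\mathbb ER_T\le\frac{193\,\kappa k}{\delta}\log\frac{ed}k.$$

*With $2\kappa k\le r<d$, it satisfies*

$$\mathbb ER_T\le\frac{386\,\kappa k}{\delta}\log\frac{ed}k+\frac{2\kappa k}{r}\,\mathbb EL^*.$$

If the task minimizers share a $k$-dimensional representation, then $L^*=0$. A state about twice the size of the representation then gives bounded regret. The factor $k\log d$ cannot be removed.

**Proposition 2.** *For every $\kappa\ge1$ and $T\ge d/m$, every learner has $\mathbb ER_T\ge\frac{2k}3\log\frac d{2km}-k$ on some task sequence with $n=1$.*

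**Narrow Representations.** Let $G_t(S)=f_t(0)-\ell_t(S)\in[0,1]$ be the improvement due to adaptation. Let $G^*=\sum_tG_t(S^*)$, so that $R_T=G^*-\sum_tG_t(S_t)$.

**Corollary 1.** *Let $m\le\kappa k$. On every fixed task sequence, a rescaled version of Algorithm 1 with $r=d$ satisfies*

$$\mathbb E\sum_tG_t(S_t)\ge\frac m{\kappa k}\,G^*-28\sqrt{mT\log(ed/k)}.$$

In particular, the regret is still sublinear at $m=\kappa k$. The next theorem shows that the fraction $m/(\kappa k)$ is optimal.

**Theorem 2.** *Let $m/(\kappa k)<\alpha\le1$ and $B\ge1$. Put $\xi=\alpha-m/(\kappa k)$ and*

$$b=\big\lceil C\kappa^4m^2\xi^{-4}\log(2\kappa mBT/\xi)\big\rceil,$$

*where $C$ is a large absolute constant. Suppose $d\ge kb$. Consider a randomized learner of either type:*

*(i) It has unlimited memory and may query any revealed task, but it sees the tasks only through at most $B$ value and gradient queries in total.*

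*(ii) It sees each task in full and has unlimited computation, but it keeps at most $B$ bits between rounds.*

*Then there is a fixed task sequence with $n=1$ on which*

$$\mathbb E\sum_tG_t(S_t)\le\alpha G^*-\frac{\xi T}{4b}.$$

Take $\alpha=1$ and $B=\mathrm{poly}(T)$. For fixed $\kappa,k$ and $m<\kappa k$, this gives $\mathbb ER_T=\Omega(T/\log T)$ already in dimension $O(\log T)$. In that dimension Algorithm 1 meets both kinds of polynomial budget at once. The threshold is therefore exactly $\kappa k$.

**Few-Shot Setting.** Now let $f_t$ be a population loss. Each gradient query returns $\nabla f_t(W)+\zeta$, where, conditionally on the past,

$$\mathbb E\zeta=0,\qquad\mathbb E\zeta\zeta^\top\preceq\sigma^2I_d,\qquad\|\zeta\|^2\le2\omega.$$

Run Algorithm 1 with these gradients and $r=d$, replacing $2\kappa$ in Step 4 by $8\kappa(1+\omega)$. On task $t$, deploy the model $\widehat W_t$ that Proposition 1 builds from $W_t$.

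**Theorem 3.** *For $m>\kappa k$ and every fixed task sequence,*

$$\mathbb E\sum_tf_t(\widehat W_t)-\sum_t\ell_t(S^*)\le\frac{769(1+\omega)\kappa k}{\delta}\log\frac{ed}k+m\sigma^2T.$$

The variance $\sigma^2$ is inversely proportional to the minibatch size. The recurring cost per task thus scales with the width $m$. The dimension $d$ and the total noise size $\omega$ enter only through a term that does not grow with $T$.

**Chained WOML.** For tasks fixed in advance, other online PCA algorithms can replace Steps 1 and 5. Say that $\mathcal A$ is a *$k$-PCA learner with regret $R\ge0$* if the following holds. It outputs $0\preceq Q_t\preceq I$ with $\operatorname{tr}Q_t\le k$ before seeing $Y_t$. For every fixed sequence $Y_t\succeq0$ with $\operatorname{tr}Y_t\le1$ and every rank-$k$ projector $P$, it satisfies $\mathbb E\sum_t\langle P-Q_t,Y_t\rangle\le R$.

**Theorem 4.** *Let $m>\kappa k$, $T\ge2$ and $J=\lceil(2\kappa/\delta)\log T\rceil$. There is a learner whose state consists of $J$ copies of $\mathcal A$ and that makes $J$ gradient queries per task. On every fixed task sequence it has $\mathbb ER_T\le\kappa R+1$.*

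If $\mathcal A$ stores $O(dk)$ numbers, the state has $O(dm\log(T)/\delta)$ numbers, and the bound has no $L^*$ term. Linear-memory algorithms such as that of arXiv:2612.21107 can be used in this way. None of our proofs depends on that work.

**Corollary 2.** *Consider a single loss $f$ satisfying Assumption 1, and let $\varepsilon\in(0,1/2)$.*

*(a) If $m\ge\kappa k$, one can find $\widehat W$ of rank at most $m$ with $\mathbb Ef(\widehat W)\le\min_{\operatorname{rank}W\le k}f(W)+\varepsilon$. This takes $\mathrm{poly}(\kappa,k,\log d,1/\varepsilon)$ gradient queries, and $O((\kappa/\delta)\log(1/\varepsilon))$ queries if $m>\kappa k$.*

*(b) For fixed $\kappa,k$ and $m<\kappa k$, there is $c>0$ such that the following holds for all large $d$ and some $n\le d$. Reaching accuracy $c/d$ at rank $m$ with probability $1/2$ requires $e^{cd}$ value and gradient queries in the worst case.*

## 3. Conclusion

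For linear representations and smooth, strongly convex tasks, width decides whether a fixed-size state can compete with the best meta model. Above $\kappa k$, deleting every task is compatible with regret that does not grow with $T$. Below $\kappa k$, polynomial memory does not suffice, and perfect recall does not help a learner with polynomially many gradient queries.

Three questions remain open. Our hard tasks are not quadratic, so least squares may have a smaller threshold. We do not determine the exact rate at $m=\kappa k$. We also do not know whether nearly linear memory allows bounded regret when $L^*$ is large.

## A. Appendix

We use the standard fact that a $1$-strongly convex, $\kappa$-smooth function $F$ satisfies

$$F-\min F\le\tfrac12\|\nabla F\|^2\le\kappa(F-\min F).\tag{3}$$

### A.1. One gradient bounds the loss of every representation

**Lemma 1.** *Let $W$ be arbitrary and put $V=W-\nabla f(W)=-\nabla h(W)$. For every subspace $S$ with projector $P$,*

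$$h(W)+\langle V,W\rangle-\tfrac12\langle V,PV\rangle\le\ell(S),\tag{4}$$

$$\tfrac12\|(I-P)V\|^2\le\ell(S)-\min f+(\kappa-1)\big(f(W)-\min f\big).\tag{5}$$

*In particular, $f(W)\le f(0)$ implies $\|V\|^2\le2\kappa$.*

*Proof.* By convexity of $h$,

$$f(W')\ge h(W)-\langle V,W'-W\rangle+\tfrac12\|W'\|^2.$$

Over matrices $W'$ with columns in $S$, the right side is smallest at $W'=PV$. This gives (4). Next, by (3),

$$h(W)+\langle V,W\rangle-\tfrac12\|V\|^2=f(W)-\tfrac12\|\nabla f(W)\|^2\ge f(W)-\kappa\big(f(W)-\min f\big).$$

Subtracting this from (4) gives (5). The last claim is (5) with $S=\{0\}$. $\square$

### A.2. Spare trace gives bounded regret

**Lemma 2.** *Feed Steps 1 and 5 arbitrary matrices $Y_t\succeq0$ with $\operatorname{tr}Y_t\le1$. Then $0\preceq Q_t\preceq I$ and $\operatorname{tr}Q_t\le(1+\delta)k$. If $r\ge2k$, every rank-$k$ projector $P$ satisfies*

$$\sum_t\langle P-Q_t,Y_t\rangle\le\frac{192k}\delta\log\frac{ed}k+\frac k{r-k}\sum_t\langle I-P,Y_t\rangle.$$

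*If $r=d$, the bound holds without the last term and without the condition $r\ge2k$.*

*Proof.* For $0\le\epsilon\le\frac12$, let $g_\epsilon(p)=p+\epsilon(1-p)(p+a)$, so that $\varphi+\epsilon\chi=g_\epsilon\circ\varphi$. On $[0,1]$ we have $0\le g_\epsilon'\le\frac32$, with $g_\epsilon(0)\ge0$ and $g_\epsilon(1)=1$. Hence $0\preceq Q_t\preceq I$. Since $\chi\le\varphi+a$,

$$\operatorname{tr}Q_t\le k+\tfrac\delta2(k+ad)=(1+\delta)k.$$

*Step 1: divided differences.* Write $\varphi[x,y]=(\varphi(x)-\varphi(y))/(x-y)$, with $\varphi[x,x]=\varphi'(x)$. We claim that

$$\varphi[x,y]\le8\big(\chi(x)+\chi(y)\big).\tag{6}$$

For $x\le0$, the derivative $\varphi'=(1+a)\varphi$ is increasing. For $x\ge0$, the derivative $\varphi'=(a+\frac1{1+x})(1-\varphi)$ is decreasing. In both cases $\varphi'\le2\min\{\varphi,1-\varphi\}\le\min\{1,4\chi\}$. This proves (6) when $x$ and $y$ lie on the same side of $0$.

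If $y<0<x$, then $\varphi[x,y]\le\min\{1,1/x\}\le2/(1+x)$. Using $1\le e^{-ax}+ax$,

$$\frac2{1+x}\le4(1-\varphi(x))+2a\le8\chi(x)+4\chi(y).$$

*Step 2: the potential.* Let $\psi(x)=\int_{-\infty}^x\varphi$ and

$$\Psi(X)=\min_\nu\{k\nu+\operatorname{tr}\psi(X-\nu I)\}.$$

The minimizer is the $\nu$ of Algorithm 1. The function $\Psi$ is monotone in the semidefinite order and satisfies $\Psi(X+cI)=\Psi(X)+kc$. It is therefore $k$-Lipschitz in operator norm.

Splitting the integral at $1/a$ gives $\int_0^\infty(1-\varphi)\le\frac12\log(1+1/a)+\frac1{2e}$. Since $\psi(0)\ge\frac14$ and $\psi>0$, we have $\psi(x)\ge x-\frac12\log(1+1/a)$ for all $x$. Apply this to the top $k$ eigenvalues and use $\psi>0$ on the others. Separately, take $\nu=\log(d/k)$ at $X=0$. We obtain

$$\Psi(X)\ge\langle P,X\rangle-\frac k2\log\Big(1+\frac dk\Big),\qquad\Psi(0)\le k\log\frac dk+\frac k2.\tag{7}$$

*Step 3: one round.* Drop the index $t$. For $s\in[0,\eta]$ put

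$$X(s)=X-\nu I+sY,\qquad\varphi_s=\varphi+\tfrac\delta2\big(1-\tfrac s\eta\big)\chi,\qquad u(s)=\langle Y,\varphi_s(X(s))\rangle.$$

Work in an eigenbasis of $X(s)$, with eigenvalues $x_i$. For a continuously differentiable scalar function $F$, the derivative of $F(\cdot)$ at $X(s)$ in direction $Y$ has entries $F[x_i,x_j]Y_{ij}$ (Bhatia, 1997, Theorem V.3.3). Since $\delta/(2\eta)=24$,

$$u'(s)=\sum_{i,j}Y_{ij}^2\,\varphi_s[x_i,x_j]-24\sum_iY_{ii}\chi(x_i).$$

By (6) and $g_\epsilon'\le\frac32$, we have $\varphi_s[x_i,x_j]\le12(\chi(x_i)+\chi(x_j))$. Also $Y_{ij}^2\le Y_{ii}Y_{jj}$ and $\operatorname{tr}Y\le1$. Thus $u'(s)\le0$, and

$$\langle Y,\varphi(X(s))\rangle\le u(s)\le u(0)=\langle Y,Q\rangle.$$

The left side is the derivative of $\operatorname{tr}\psi(X(s))$. Integrating over $[0,\eta]$ gives

$$\Psi(X_t+\eta Y_t)\le\Psi(X_t)+\eta\langle Q_t,Y_t\rangle.\tag{8}$$

*Step 4: summation.* Write $X_{t+1}=X_t+\eta Y_t-D_t+E_t$. Here $D_t$ is the part removed by shrinking, and $E_t$ is the rounding error, of trace norm at most $1/T$. We have $0\preceq D_t\preceq\sigma_tI$ and $\operatorname{tr}D_t\ge r\sigma_t$. Hence

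$$\langle P,D_t\rangle\le k\sigma_t,\qquad\langle I-P,D_t\rangle\ge(r-k)\sigma_t.$$

By (8), monotonicity and the Lipschitz bound,

$$\Psi(X_{T+1})\le\Psi(0)+\eta\sum_t\langle Q_t,Y_t\rangle+k.$$

On the other hand, $\langle P,X_{T+1}\rangle\ge\eta\sum_t\langle P,Y_t\rangle-k\sum_t\sigma_t-1$. Combining these with (7),

$$\eta\sum_t\langle P-Q_t,Y_t\rangle\le\frac{3k}2\log\frac dk+3k+k\sum_t\sigma_t.$$

If $r=d$, every $\sigma_t$ is zero. Otherwise, $\langle I-P,X_{T+1}\rangle\ge0$ gives

$$(r-k)\sum_t\sigma_t\le\eta\sum_t\langle I-P,Y_t\rangle+1,$$

and $k/(r-k)\le1$. In both cases the terms free of $Y_t$ sum to at most $4k\log(ed/k)$. Divide by $\eta=\delta/48$. $\square$

### A.3. Proofs of Theorem 1 and Corollary 1

**Theorem 1.** Let

$$H_t(Z)=h_t(Q_t^{1/2}Z)+\tfrac12\|Z\|^2.$$

This function is $1$-strongly convex and $\kappa$-smooth. It satisfies $H_t(0)=f_t(0)$ and $H_t(Z)\ge f_t(Q_t^{1/2}Z)$. Step 3 of the algorithm is gradient descent on $H_t$ with step $1/\kappa$, written in the variable $W=Q_t^{1/2}Z$.

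Let $Z_t$ be the last iterate and $\bar H_t=H_t(Z_t)$. Then $f_t(W_t)\le\bar H_t\le f_t(0)$, so Lemma 1 gives $\operatorname{tr}Y_t\le1$. By (3),

$$\tfrac12\|\nabla H_t(Z_t)\|^2\le\kappa(1-1/\kappa)^K\le1/T.$$

Since $\nabla H_t(Z_t)=Z_t-Q_t^{1/2}V_t$, expanding the square and applying (4) gives

$$\begin{aligned}\bar H_t&=h_t(W_t)+\langle V_t,W_t\rangle-\tfrac12\langle V_t,Q_tV_t\rangle+\tfrac12\|\nabla H_t(Z_t)\|^2\\&\le\ell_t(S^*)+\tfrac12\langle P^*-Q_t,V_tV_t^\top\rangle+\tfrac12\|\nabla H_t(Z_t)\|^2.\end{aligned}\tag{9}$$

The rounding step is valid because $\kappa\operatorname{tr}Q_t\le m$. Its random number is independent of $f_t$ and $W_t$, and $\langle W_t,Q_t^+W_t\rangle\le\|Z_t\|^2$. Proposition 1 therefore gives $\mathbb E\ell_t(S_t)\le\mathbb E\bar H_t$. It remains to bound $\bar R=\sum_t(\bar H_t-\ell_t(S^*))$ on every sample path.

Put $A=193\kappa k\log(ed/k)$. If $r=d$, then (9) and Lemma 2 give $\bar R\le A/\delta$.

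Otherwise, (5) and $f_t(W_t)\le\bar H_t$ give

$$\kappa\sum_t\langle I-P^*,Y_t\rangle=\tfrac12\sum_t\|(I-P^*)V_t\|^2\le\kappa L^*+(\kappa-1)\bar R.$$

Lemma 2 then yields $\bar R\le A/\delta+\frac k{r-k}(\kappa L^*+(\kappa-1)\bar R)$. Rearranging,

$$(r-\kappa k)\bar R\le rA/\delta+\kappa kL^*.$$

Since $r-\kappa k\ge r/2$, the theorem follows. $\square$

**Corollary 1.** Put $\alpha=m/(\kappa k)$. If $A>T$, then $\alpha G^*\le\alpha\sqrt{AT}$, so any learner falls short of $\alpha G^*$ by at most this amount.

Otherwise set $\delta=\sqrt{A/T}$ and $\theta=\alpha/(1+\delta)$. Output $\mathrm{Round}(\theta Q_t,\kappa)$ and leave the other steps unchanged. The bound $\bar R\le A/\delta$ still holds, because its proof did not involve $m$. Proposition 1 applied to $\theta W_t$, together with convexity of $h_t$, gives

$$\mathbb E\ell_t(S_t)\le\theta\bar H_t+(1-\theta)f_t(0).$$

Therefore

$$\mathbb E\sum_tG_t(S_t)\ge\theta(G^*-A/\delta)\ge\alpha G^*-\alpha(\delta T+A/\delta)=\alpha G^*-2\alpha\sqrt{AT}.$$

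Finally, $\alpha^2A\le193\,m\log(ed/k)$ and $2\sqrt{193}<28$. $\square$

### A.4. Proof of Theorem 2

Put

$$\tau=\frac\xi{4\kappa},\qquad L=\frac{2m}{\tau^2},\qquad N=\Big\lceil\frac{14LT^2B}{\tau^3}\Big\rceil,\qquad D=kb.$$

For large $C$ we have $b\ge4L^2\log N$.

**Hidden subspaces.** Draw $N$ independent vectors uniformly from $\{\pm b^{-1/2}\}^b$. Hoeffding's inequality and a union bound give unit vectors $c_1,\dots,c_N$ with $|\langle c_x,c_y\rangle|\le1/L$ for $x\ne y$. Let $P_x$ project onto the $k$-dimensional subspace $c_x\otimes\mathbb R^k$, placed in the first $D$ coordinates of $\mathbb R^d$.

Say that a subspace $S$ *touches* $x$ if $\|P_xw\|\ge\tau\|w\|$ for some nonzero $w\in S$. A vector touches $x$ if its span does.

A subspace $S$ of dimension at most $m$ touches at most $L$ indices. Indeed, suppose it touches $j$ of them. By the bound on inner products, the sum of their projectors has operator norm at most $1+j/L$. With $P_S$ the projector onto $S$,

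$$j\tau^2\le\Big\langle P_S,\sum_{x\text{ touched}}P_x\Big\rangle\le m(1+j/L)=m+j\tau^2/2,$$

so $j\le L$.

**Tasks.** For $\mathcal X\subseteq[N]$, define the Moreau envelope

$$\Gamma_{\mathcal X}(w)=\min_u\Big\{\tfrac12\|w-u\|^2+\tfrac12\max\Big(\tau\|u\|^2,\ \tau^{-1}\max_{x\in\mathcal X}\|P_xu\|^2\Big)\Big\},$$

where an empty maximum is $0$. As the envelope of a convex function, it is convex and $1$-smooth. Also $0\le\Gamma_{\mathcal X}\le\frac12\|\cdot\|^2$. For $i\in[D]$ put

$$f_{\mathcal X,i}(w)=\tfrac\kappa2\|w\|^2-(\kappa-1)\Gamma_{\mathcal X}(w)-\sqrt2\,w_i.$$

This function is $1$-strongly convex and $\kappa$-smooth, and it vanishes at $0$. Its improvement function $G$ has three properties.

1. For every $S$, we have $G(S)\le(P_S)_{ii}$, because $f_{\mathcal X,i}(w)\ge\frac12\|w\|^2-\sqrt2w_i$. In particular Assumption 1 holds.

2. Keeping only the first entry of the maximum shows $\Gamma_{\mathcal X}(w)\ge\frac{\tau}{2(1+\tau)}\|w\|^2$. If $w$ touches no element of $\mathcal X$, then $u=w/(1+\tau)$ attains this value. So if $S$ touches no element of $\mathcal X$, the loss on $S$ is quadratic with curvature $\frac{\kappa+\tau}{1+\tau}$. Hence $G(S)\le\frac{1+\tau}\kappa(P_S)_{ii}$.

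3. Let $x\in\mathcal X$ and $w=P_xw$. Keeping only the entry for $x$ shows $\Gamma_{\mathcal X}(w)\ge\frac1{2(1+\tau)}\|w\|^2$. On the range of $P_x$, the loss is thus at most a quadratic with curvature $\frac{1+\kappa\tau}{1+\tau}\le1+\xi/4$. Hence $G(\operatorname{range}P_x)\ge(1-\xi/4)(P_x)_{ii}$.

Draw $x^*$ uniformly from $[N]$. In round $t$ use the task $f_{\mathcal X_t,i_t}$, where $i_t$ is uniform on $[D]$ and drawn independently. The set $\mathcal X_t$ contains $x^*$. We will choose its distribution so that, for every $t$,

$$\Pr(S_t\text{ touches an element of }\mathcal X_t)\le\tau.\tag{10}$$

Given (10), properties 1 and 2 yield

$$\mathbb EG_t(S_t)\le\frac mD\Big(\frac{1+\tau}\kappa+\tau\Big)\le\frac1b\Big(\frac m{\kappa k}+\frac\xi2\Big).$$

Property 3 yields $\mathbb EG^*\ge(1-\xi/4)T/b$. Hence

$$\mathbb E\Big[\alpha G^*-\sum_tG_t(S_t)\Big]\ge\frac{\xi T}{4b},$$

and some fixed sequence attains this bound. It remains to prove (10). We may condition on the learner's randomness and on all the $i_t$.

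**Type (i).** This is a hidden-direction argument in the style of Nemirovski and Yudin (1983). Take $\mathcal X_t=\{x^*\}$, and compare with a reference run in which every $\mathcal X_t$ is empty. The reference run does not depend on $x^*$.

A nonzero query that does not touch $x^*$ has a neighborhood on which the two losses agree, by property 2. At the origin their values and gradients also agree. The two runs therefore coincide unless a reference query touches $x^*$. The reference queries and the reference $S_t$ together touch at most $(B+1)L$ indices. The probability in (10) is thus at most $(B+1)L/N\le\tau$.

**Type (ii).** This is a hide-and-seek argument in the style of Shamir (2014). Put $p=\tau/(3L)$. In the reference run, $\mathcal X_t$ contains each index independently with probability $p$, afresh in each round. In the real run, $x^*$ is added to this set.

Fix the learner's current state. In the reference run, its next state $\Sigma$ is a function of the independent indicators $z_x=\mathbf 1\{x\in\mathcal X_t\}$. Therefore

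$$\sum_xp\,\mathrm{KL}\big(\mathrm{Law}(\Sigma\mid z_x=1)\,\|\,\mathrm{Law}(\Sigma)\big)\le\sum_xI(z_x;\Sigma)\le B\log2.$$

Conditioning on $z_x=1$ gives the transition of the real run with $x^*=x$. By Pinsker's and Jensen's inequalities, the real and reference transitions differ in total variation by at most $\sqrt{B/(2pN)}$ on average over $x$.

Average this bound over the reference state, which does not depend on $x$, and add the errors over the rounds. The laws of the state at any time then differ on average by at most $T\sqrt{B/(2pN)}\le\tau/3$.

In the reference run, $S_t$ touches $x^*$ with probability at most $L/N\le\tau/3$. In the real run this probability is therefore at most $2\tau/3$. The other elements of $\mathcal X_t$ are drawn after $S_t$, so one of them is touched with probability at most $pL=\tau/3$. This proves (10). $\square$

### A.5. Proof of Proposition 2

Take $k$ disjoint blocks of $b=\lfloor d/k\rfloor$ coordinates. Give each coordinate $i$ an independent mean $\theta_i$, uniform on $[-1,1]$. Visit the blocks cyclically, $v=\lfloor b/m\rfloor$ times each. This takes at most $d/m$ rounds.

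On each visit use $f_t(w)=\frac12\|w-y_t\|^2$. The vector $y_t$ is supported on the block. Its entries are $\sqrt{2/b}$ times independent signs with means $\theta_i$. In any remaining rounds use $y_t=0$.

The span of the $k$ block means has expected loss at most $\mathbb E(1-\theta_i^2)=2/3$ per visit.

After $s$ visits to a block, the number of positive signs in a coordinate is uniform on $\{0,\dots,s\}$. The posterior mean $\hat\theta_i$ is the sum of the signs divided by $s+2$, so $\mathbb E\hat\theta_i^2=\frac s{3(s+2)}$. Given the past, $y_t$ has diagonal covariance with entries $\frac2b(1-\hat\theta_i^2)\le\frac2b$ on the block. Projecting out $m$ dimensions removes at most $2m/b$ of its trace. Thus

$$\mathbb E\ell_t(S_t)\ge\frac23+\frac2{3(s+2)}-\frac mb.$$

Summing over the visits gives $\mathbb ER_T\ge\frac{2k}3\log\frac{v+2}2-k$. Finally, $v+2\ge d/(km)$. $\square$

### A.6. Proof of Theorem 3

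Use the notation of Section A.3. A noisy step has the form $Z'=Z-\kappa^{-1}(\nabla H_t(Z)+Q_t^{1/2}\zeta)$. Smoothness gives

$$H_t(Z')\le H_t(Z)-\tfrac1{2\kappa}\|\nabla H_t(Z)\|^2+\tfrac1{2\kappa}\|Q_t^{1/2}\zeta\|^2.$$

By (3),

$$H_t(Z')-\min H_t\le\big(1-\tfrac1\kappa\big)\big(H_t(Z)-\min H_t\big)+\tfrac1{2\kappa}\|Q_t^{1/2}\zeta\|^2.\tag{11}$$

On every sample path, (11) gives $\bar H_t\le f_t(0)+\omega$. By (5) with $S=\{0\}$, we get $\|V_t\|^2\le2\kappa(1+\omega)$. The observed matrix $\widetilde V_t=V_t-\zeta$ therefore satisfies $\|\widetilde V_t\|^2\le8\kappa(1+\omega)$. Lemma 2 applies and gives

$$\tfrac12\sum_t\langle P^*-Q_t,\widetilde V_t\widetilde V_t^\top\rangle\le\frac{768(1+\omega)\kappa k}\delta\log\frac{ed}k.$$

Next, $\mathbb E\|Q_t^{1/2}\zeta\|^2\le\sigma^2m/\kappa$. Taking expectations in (11) and using (3),

$$\mathbb E\tfrac12\|\nabla H_t(Z_t)\|^2\le1/T+m\sigma^2/2.$$

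The projector $P^*$ is deterministic and the last noise term is conditionally centered, so

$$\mathbb E\tfrac12\langle P^*-Q_t,V_tV_t^\top\rangle\le\mathbb E\tfrac12\langle P^*-Q_t,\widetilde V_t\widetilde V_t^\top\rangle+m\sigma^2/2.$$

The queries do not use the rounding, which is drawn independently of the gradient noise. Proposition 1 thus gives $\mathbb Ef_t(\widehat W_t)\le\mathbb E\bar H_t$. Substitute the last three displays into (9) and sum over $t$. $\square$

### A.7. Proofs of Theorem 4 and Corollary 2

**Theorem 4.** Put $\gamma=\delta/(2\kappa)$, $c=1/(1+\delta)$, and $\beta_j=\gamma(1-\gamma)^{J-1-j}$ for $0\le j<J$. Run $J$ independent copies of $\mathcal A$, and drop the index $t$. If the copies output $Q^0,\dots,Q^{J-1}$, play

$$\mathrm{Round}(\bar Q,\kappa/c),\qquad\bar Q=\sum_j\beta_jQ^j.$$

This is valid because $\sum_j\beta_j\le1$ and $\kappa k/c\le m$.

When the task is revealed, start from $W_0=0$ and compute

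$$V_j=W_j-\nabla f(W_j),\qquad W_{j+1}=(1-\gamma)W_j+\gamma Q^jV_j.$$

Give $Y^j=V_jV_j^\top/(2\kappa)$ to copy $j$. This damped rank-$k$ step resembles that of Allen-Zhu et al. (2017). Our analysis also tracks the cost of rounding, through

$$s_0=0,\qquad s_{j+1}=(1-\gamma)s_j+\gamma\langle V_j,Q^jV_j\rangle,\qquad\Phi_j=f(W_j)+\tfrac c2\big(s_j-\|W_j\|^2\big).$$

For every matrix $Z$ we have $2\langle Z,Q^jV_j\rangle-\langle Z,Q^jZ\rangle\le\langle V_j,Q^jV_j\rangle$. Summing with weights $\beta_j$ gives

$$2\langle Z,W_J\rangle-\langle Z,\bar QZ\rangle\le s_J.$$

Maximizing over $Z$ shows that the columns of $W_J$ lie in the range of $\bar Q$, and that $\|W_J\|^2\le\langle W_J,\bar Q^+W_J\rangle\le s_J$. By Proposition 1, the expected loss over the rounding is at most $\Phi_J$. The same argument at stage $j$ gives $\|W_j\|^2\le s_j$, so $f(W_j)\le\Phi_j$.

Let $\Delta_j=Q^jV_j-W_j$. Then

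$$h(W_{j+1})\le h(W_j)-\gamma\langle V_j,\Delta_j\rangle+\tfrac12(\kappa-1)\gamma^2\|\Delta_j\|^2,$$

$$\|W_{j+1}\|^2=(1-\gamma)\|W_j\|^2+\gamma\|Q^jV_j\|^2-\gamma(1-\gamma)\|\Delta_j\|^2.$$

Insert these into $\Phi_{j+1}=h(W_{j+1})+\frac{1-c}2\|W_{j+1}\|^2+\frac c2s_{j+1}$. The coefficient of $\|\Delta_j\|^2$ is nonpositive, because

$$(\kappa-1)\gamma\le\tfrac\delta2(1-\gamma)\le(1-c)(1-\gamma).$$

Also $\|Q^jV_j\|^2\le\langle V_j,Q^jV_j\rangle$. By (4), every subspace $S$ with projector $P$ therefore satisfies

$$\begin{aligned}\Phi_{j+1}&\le(1-\gamma)\Phi_j+\gamma\big(h(W_j)+\langle V_j,W_j\rangle-\tfrac12\langle V_j,Q^jV_j\rangle\big)\\&\le(1-\gamma)\Phi_j+\gamma\big(\ell(S)+\kappa\langle P-Q^j,Y^j\rangle\big).\end{aligned}$$

Taking $S=\{0\}$ shows by induction that $\Phi_j\le f(0)$. Lemma 1 then gives $\operatorname{tr}Y^j\le1$. Taking $S=S^*$ and unrolling gives

$$\Phi_J-\ell(S^*)\le(1-\gamma)^J+\kappa\sum_j\beta_j\langle P^*-Q^j,Y^j\rangle.\tag{12}$$

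The inputs of copy $j$ depend only on the tasks and on copies $0,\dots,j-1$. Conditionally on those copies, the inputs form a fixed sequence, so the guarantee of $\mathcal A$ applies. Sum (12) over the tasks and use $(1-\gamma)^J\le1/T$. $\square$

**Corollary 2(a).** If $m>\kappa k$, run the chain once with $J=\lceil\gamma^{-1}\log(1/\varepsilon)\rceil$. Let $Q^j$ project onto the top $k$ eigenvectors of $Y^j$. Every inner product in (12) is then nonpositive, and Proposition 1 supplies $\widehat W$.

If $m=\kappa k$, apply Corollary 1 with $f_t=f$ and $T=O(m\log(ed/k)/\varepsilon^2)$. Its proof bounds the loss of the rounded models, so return the one from a uniformly random round. $\square$

**Corollary 2(b).** Use the construction of Section A.4 with $\alpha=1$, $b=\lfloor d/k\rfloor$, $D=kb$ and $N=\lfloor e^{b/(4L^2)}\rfloor$. For a matrix $W$ with columns $w^1,\dots,w^D$, let

$$f(W)=\frac1D\sum_{i=1}^Df_{\{x^*\},i}\big(\sqrt D\,w^i\big).$$

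This function satisfies Assumption 1. By property 3, some matrix of rank at most $k$ improves on $f(0)$ by at least $(1-\xi/4)/b$. By property 2, a matrix of rank at most $m$ whose column space does not touch $x^*$ improves by at most $(1-\xi)(1+\tau)/b$. The difference is at least $\xi/(2d)$.

One query to $f$ amounts to $D$ vector queries. By the type (i) argument, an algorithm making $B$ queries has error below $\xi/(2d)$ with probability at most $(BD+1)L/N$. Since $N=e^{\Omega(d)}$, the claim follows. $\square$
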